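\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Xb}{\mathcal{X}_b}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\wb}{\overline}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\sweep}{\textsc{Sweep}}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\spn}{sp}

\title{The Price of Conservative Exploration Is Set by a Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative learner must keep its expected cumulative reward above a fraction $1-\alpha$ of that of a baseline policy at all times. The regret bounds known for this constraint grow at least as $1/\alpha$ and are void at $\alpha=0$. We show that in average-reward Markov decision processes (MDPs) the actual price depends on the set $\Gamma$ of discount factors for which the baseline could be optimal, given all that its own trajectories reveal. If $\Gamma$ is empty, $\wt O(\sqrt T)$ regret is attainable with $\alpha=0$. If $\gamma^\star=\max\Gamma$ lies in $(0,1)$, the price is $(1+o(1))\Delta\ln(1/\alpha)/\ln(1/\gamma^\star)$, where $\Delta$ is the suboptimality of the baseline. If $\Gamma=[0,1]$, it is $\Theta(1/\alpha)$. One algorithm attains all three rates without knowing $\Gamma$. Matching lower bounds hold for tabular MDPs with positive rewards and transition probabilities, and whenever the baseline identifies the model. For almost every tabular MDP with $S$ states and a suboptimal baseline, the price is of order $1/\alpha$ if the baseline uses $S$ state-action pairs, at most logarithmic if it uses $S+1$, and bounded if it uses $S+2$ or more.
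\end{abstract}

\section{Introduction}

An operator who already runs a satisfactory policy would like to replace it by a learning algorithm that is never worse. Conservative exploration relaxes this wish by allowing the learner to give up a fraction $\alpha$ of the cumulative reward of the baseline. The slack is a concession, so it is natural to ask how small it can be and whether it is needed at all.

The existing theory suggests that small slack is very expensive. In bandits, the constraint adds a term of order $1/\alpha$ to the regret \citep{wu,kazerouni}. \citet{yang} show that this order is optimal in the worst case, for bandits and for episodic MDPs, and \citet{li} treat a per-episode constraint with a positive margin. \citet{garcelon} formulate the problem for average-reward MDPs, where there are no resets. For ergodic MDPs, their bound on the number of baseline steps is of order $\sqrt T/\alpha+1/\alpha^2$. All these bounds diverge as the slack vanishes.

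More is possible when the baseline is randomized and the rounds do not affect each other. \citet{jagerman} deploy a new contextual-bandit policy once logged data certify that it is better, which needs no slack. \citet{muller}, building on \citet{evendar}, lose only a constant against a comparator with full support. A related tradition studies bandit rules that improve in expectation at every step \citep{borgers}. In these problems a better policy is better from its first round. In a continuing MDP this fails. Improvement often requires giving up reward now to reach better states later, and then the switch itself violates the constraint, even if the MDP is known.

This paper determines when that obstacle can be overcome, and at what cost. The key observation is that a deviation whose probability grows by a factor $1/\gamma$ per step changes the \emph{current} expected reward in proportion to its $\gamma$-\emph{discounted} advantage. Let $\Gamma$ be the set of $\gamma\in[0,1]$ for which the data of the baseline can never exclude that it is $\gamma$-optimal. We obtain the following classification.
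\begin{center}
\begin{tabular}{lll}
\hline
Baseline & Part of the regret that depends on $\alpha$ & Regret at $\alpha=0$\\
\hline
$\Gamma=\emptyset$ & bounded & $\wt O(\sqrt T)$\\
$\gamma^\star=\max\Gamma\in(0,1)$ & $(1+o(1))\,\Delta\ln(1/\alpha)/\ln(1/\gamma^\star)$ & linear\\
$\Gamma=[0,1]$ & $\Theta(1/\alpha)$ & linear\\
\hline
\end{tabular}
\end{center}
The last row is the behavior familiar from bandits. To our knowledge the first two rows, and the criterion that separates the three, are new. The link between growth and discounting has a precedent in the theory of investment without borrowing, where growth rates are governed by internal rates of return \citep{cantor,sonin}. That theory concerns known deterministic projects. We also use the small mixture steps of \citet{kakade} and the optimistic planning of \citet{jaksch}.

Sec.~\ref{sec:discount} defines $\Gamma$ and proves the lower bounds. Sec.~\ref{sec:alg} gives the algorithm and its guarantees, and Sec.~\ref{sec:example} works through an example. The remaining proofs are in the appendix.

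\section{Preliminaries}

There are $S$ states, $A$ actions and a fixed initial state $s_1$. A model $M=(r,p)$ specifies mean rewards and transition probabilities. Rewards lie in $[0,1]$, and the law of the observation at $(s,a)$ is determined by $r(s,a)$ and $p(\cdot|s,a)$, as it is for Bernoulli rewards. We write $\spn(v)=\max v-\min v$.

The baseline $\pi_b$ is a stationary, possibly randomized, policy with support $\Xb=\{(s,a):\pi_b(a|s)>0\}$. It has transition matrix $P$, reward vector $r_b$, gain $g_b$ and bias $h_b$.

\begin{assumption}\label{asm}
The learner knows $g_b>0$, an integer $\tau\ge1$ and a number $\nu_0>0$ such that $P$ has a stationary distribution $\nu\ge\nu_0$ with $P^\tau(s,s')\ge\nu(s')/2$ for all $s,s'$.
\end{assumption}

Such $\tau$ and $\nu_0$ exist exactly when $P$ is irreducible and aperiodic. Nothing is assumed about other policies. A model is \emph{admissible} if it satisfies Asm.~\ref{asm} with the given constants. In such a model $P^\tau$ contracts spans and total variation distances by $1/2$, so $\spn(h_b)\le2\tau$. The baseline reaches any state in expected time at most $D:=2\tau/\nu_0$. Hence the optimal gain $g^\star$ is constant and the optimal bias has span at most $D$. Let $\Delta=g^\star-g_b$.

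Prior knowledge is a compact convex set $\cM$ of models that contains the true one. The \emph{tabular class} consists of all models. Other examples are linear mixtures of known models, and singletons.

\paragraph{Conservative conditions.}
For any policy $\mu$, possibly history dependent, let $J_t(\mu)$ be its expected total reward over the first $t$ steps. A learner $\fA$ chooses a randomized decision rule $\pi_t$ at each step, and so produces a random sequence $\mu=(\pi_1,\pi_2,\dots)$. For $\alpha\in[0,1)$, the condition of \citet[Eq.~7]{garcelon} is
\begin{equation}\label{eq:C}\tag{C}
J_t(\mu)\ge(1-\alpha)J_t(\pi_b)\qquad\text{for all }t\ge1,
\end{equation}
where $J_t(\mu)$ is computed with the sequence frozen. The learner is \emph{$(\alpha,\delta)$-conservative} if \eqref{eq:C} holds with probability at least $1-\delta$ in every admissible model of $\cM$. We also consider the condition in expectation (their Eq.~6),
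\begin{equation}\label{eq:E}\tag{E}
J_t(\fA)\ge(1-\alpha)J_t(\pi_b)\qquad\text{for all }t\ge1.
\end{equation}
The regret is $R_T=Tg^\star-\sum_{t\le T}r_t$. The pseudo-regret $\wb R_T=Tg^\star-J_T(\mu)$ measures performance in the same way as \eqref{eq:C}.

\section{Conservative Exploration and Discounting}\label{sec:discount}

\paragraph{The effect of one deviation.}
Playing $a$ once in state $s$ and then returning to the baseline changes the expected reward $j$ steps later by
\[
k_0(s,a)=r(s,a)-r_b(s),\qquad k_j(s,a)=\big(p(\cdot|s,a)-P(s,\cdot)\big)^\tr P^{j-1}r_b\quad(j\ge1).
\]
Note that $\sum_a\pi_b(a|s)k_j(s,a)=0$. For any policy $\mu$ and any common initial distribution,
\begin{equation}\label{eq:conv}
\E^\mu[r_t]-\E^{\pi_b}[r_t]=\sum_{i=1}^t\E^\mu\big[k_{t-i}(s_i,a_i)\big].
\end{equation}
This follows by telescoping over the policies that follow $\mu$ for $i$ steps and $\pi_b$ afterwards. We have $|k_j|\le\theta_j$, where $\theta_0=1$ and $\theta_j=2^{-\lfloor(j-1)/\tau\rfloor}$ for $j\ge1$, and
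\begin{equation}\label{eq:theta}
\textstyle\sum_j\theta_j\le3\tau,\qquad\sum_jj\theta_j\le4\tau^2,\qquad\sum_jj^2\theta_j\le12\tau^3 .
\end{equation}

\paragraph{Growth acts as discounting.}
For $\gamma\in[0,1]$, let $v_\gamma=\sum_{j\ge0}\gamma^j(P^jr_b-g_b)$. The $\gamma$-discounted advantage over the baseline is
\begin{equation}\label{eq:adv}
\Adv_\gamma(s,a)=\sum_{j\ge0}\gamma^jk_j(s,a)=r(s,a)-g_b+\gamma\,p(\cdot|s,a)^\tr v_\gamma-v_\gamma(s).
\end{equation}
The baseline is \emph{$\gamma$-optimal} if $\Adv_\gamma\le0$ at all pairs. If a deviation is used at step $i$ with probability proportional to $\gamma^{-i}$, then the right side of \eqref{eq:conv} is proportional to a partial sum of the series \eqref{eq:adv}. A deviation with $\Adv_\gamma>0$ can thus pay for its own growth at rate $1/\gamma$.

\begin{lemma}\label{lem:gap}
For all $\gamma\in[0,1]$, $\max_{s,a}\Adv_\gamma(s,a)\ge\Delta-(1-\gamma)\spn(h_b)$.
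\end{lemma}
\begin{proof}
Averaging \eqref{eq:adv} under a stationary state-action distribution of gain $g^\star$ gives $\Delta-(1-\gamma)\E[v_\gamma(s)]$. For $\gamma<1$, the equation $r_b-g_b=h_b-Ph_b$ gives $v_\gamma=h_b-(1-\gamma)\sum_j\gamma^jP^{j+1}h_b\le\spn(h_b)$.
\end{proof}

\paragraph{What the baseline reveals.}
Let $[M]$ be the set of models in $\cM$ that agree with $M$ on $\Xb$. It is compact and convex, and its members share $P$, $r_b$, $\nu$ and $v_\gamma$. Define the compact set
\[
\Gamma(M)=\big\{\gamma\in[0,1]:\ \pi_b\text{ is $\gamma$-optimal in some }M'\in[M]\big\},
\]
and let $\gamma^\star=\max\Gamma(M)$ when this set is nonempty. Two cases are of particular interest.
\begin{itemize}
\item[(a)] \emph{Identified case:} $[M]=\{M\}$. This holds if $M$ is known, if $\pi_b$ has full support, or if the structure of $\cM$ determines $M$ from the pairs in $\Xb$. Lem.~\ref{lem:gap} then gives $\Delta\le(1-\gamma^\star)\spn(h_b)$.
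\item[(b)] \emph{Positive tabular case:} $\cM$ is the tabular class, and $r(s,a)>0$ and $p(s'|s,a)>0$ for all $(s,a)\in\Xb$ and all $s'$.
\end{itemize}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $M$ be admissible and in case (a) or (b), with $\Delta>0$. Let $\delta\le1/4$. For every $(\alpha,\delta)$-conservative learner, each of the following holds in $M$ with probability at least $1/2$.
\begin{enumerate}
\item If $\alpha=0$ and $\Gamma(M)$ meets $(0,1)$, then $\wb R_T\ge\Delta T-2\tau$ for any given $T$.
\item If $0<\gamma^\star<1$, $\eta\in(0,1)$ and $\alpha>0$ is small enough, then $\wb R_T\ge(1-\eta)\Delta t_\alpha$ for all $T\ge t_\alpha:=\ln(1/\alpha)/\ln(1/\gamma^\star)$.
\item If $\Gamma(M)=[0,1]$ and $\alpha>0$ is small enough, then $\wb R_T\ge c_M/\alpha$ for all $T\ge1/\alpha$.
\end{enumerate}
The constant $c_M>0$ and the thresholds on $\alpha$ do not depend on the learner. The same bounds hold for $\E[R_T]$ if the learner satisfies \eqref{eq:E} in all admissible models of $\cM$.
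\end{theorem}

\begin{proof}
In case (a), set $M'=M$, $E=\emptyset$ and $\kappa=p_0=1$. In case (b), let $E$ be the complement of $\Xb$. Let $M'$ agree with $M$ on $\Xb$, and give each $(s,a)\in E$ reward $0$ and next-state law $P(s,\cdot)$. Let $\kappa=\min_sr_b(s)>0$, and let $p_0>0$ be the smallest transition probability of $M'$. In both cases $M'$ is admissible and, for every $\gamma\in\Gamma(M)$, we have $\Adv^{M'}_\gamma\le0$ everywhere and $\Adv^{M'}_\gamma\le-\kappa$ on $E$.

Fix $\gamma\in\Gamma(M)\cap(0,1)$, and write $J'$ for values in $M'$. Let $\mu$ be any policy with $J'_t(\mu)\ge(1-\alpha)J_t(\pi_b)$ for all $t$. Then $W_t:=J'_t(\mu)-J_t(\pi_b)+\alpha t\ge0$. Let $e_t$ be the probability in $M'$ that $\mu$ plays a pair of $E$ at step $t$. Multiplying \eqref{eq:conv} by $\gamma^{t-1}$ and summing over $t$ gives
\[
(1-\gamma)\sum_{t\ge1}\gamma^{t-1}W_t-\frac{\alpha}{1-\gamma}
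=\sum_{t\ge1}\gamma^{t-1}\E^\mu_{M'}\big[\Adv^{M'}_\gamma(s_t,a_t)\big]\le-\kappa\sum_{t\ge1}\gamma^{t-1}e_t .
\]
Fix $T$ and put $z=\alpha\gamma^{-T}/(1-\gamma)$. Since all $W_t$ and $e_t$ are nonnegative,
\begin{equation}\label{eq:small}
W_T\le\frac z{1-\gamma},\qquad\sum_{t\le T}e_t\le\frac z\kappa .
\end{equation}
Trajectories in $M$ and $M'$ can be coupled until a pair of $E$ is played, and $J_T(\pi_b)\le Tg_b+2\tau$. So \eqref{eq:small} implies, in $M$,
\begin{equation}\label{eq:lb}
Tg^\star-J_T(\mu)\ge\Delta T-2\tau-\frac z{1-\gamma}-\frac{Tz}\kappa .
\end{equation}
Under \eqref{eq:E} we apply this with $\mu=\fA$.

Under \eqref{eq:C}, the event that the frozen sequence satisfies \eqref{eq:small} depends only on $\pi_1,\dots,\pi_T$ and has $M'$-probability at least $1-\delta$. Let $q_t$ be the probability that $\pi_t$ selects a pair of $E$ at the learner's actual state. Then $q_t\le e_t/p_0$. Indeed, the first state is fixed, and in case (b) every later state law in $M'$ is at least $p_0$ at each state. The expected number of steps $t$ at which $E$ is played while $q_1+\dots+q_t\le z/(\kappa p_0)$ is at most $z/(\kappa p_0)$. Hence, with $M'$-probability at least $1-\delta-z/(\kappa p_0)$, \eqref{eq:small} holds and the learner avoids $E$ up to time $T$. This event has the same probability in $M$, and it implies \eqref{eq:lb}.

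For part 1, $z=0$. For part 2, take $\gamma=\gamma^\star$ and $T=\lfloor(1-\eta/2)t_\alpha\rfloor$. Then $z\le\alpha^{\eta/2}/(1-\gamma^\star)$, so $z$ and $Tz$ tend to $0$. For part 3, take $T=\lfloor c/\alpha\rfloor\ge2$ and $\gamma=1-1/T$. Then $z\le4c$. For a small constant $c\le1$ we have $z/(\kappa p_0)\le1/4$, and \eqref{eq:lb} is at least $\Delta T/2-2\tau$. The bounds extend to later horizons because no policy earns more than $mg^\star+D$ in expectation over $m$ steps.
\end{proof}

\section{Conservative Exploration by a Discount Sweep}\label{sec:alg}

Our algorithm, \sweep, starts a deviation so small that the slack covers it, and lets it grow at nearly the highest self-financing rate. It then slowly lowers the growth rate to $1$, which sweeps the discount factor up to $1$, and adjusts the direction of the deviation along the way. The result is a stationary policy that beats the baseline. Its surplus pays for all further exploration.

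\paragraph{Deviations.}
For a nonnegative vector $x$ on state-action pairs with $\|x\|_1\le1$, let
\[
\textstyle\pi[x](a|s)=\big(1-\sum_{a'}x(s,a')\big)\pi_b(a|s)+x(s,a).
\]
Let $u$ be the uniform distribution on pairs and $F^M_\gamma(s,a)=\nu(s)\Adv_\gamma(s,a)$. By \eqref{eq:theta}, $F^M_\gamma$ is bounded by $3\tau$ and is $4\tau^2$-Lipschitz in $\gamma$. Put
\[
H=\lceil3D\rceil,\quad t_0=\tau\lceil\log_2(2/g_b)\rceil,\quad\Lambda=\ln\frac4{\alpha g_b},\quad
G(\gamma)=\min\{m\ge1:\gamma^m\le\alpha g_b/4\},
\]
with $\min\emptyset=\infty$. Then $H\ge6\tau$, and $\E^{\pi_b}[r_t]\ge g_b/2$ for $t>t_0$. The function $G$ is nondecreasing, $G(0)=1$ even when $\alpha=0$, and $G(\gamma)\le1+\Lambda/\ln(1/\gamma)\le1+\Lambda/(1-\gamma)$ for $\gamma\in(0,1)$.

\paragraph{Confidence sets.}
The distance between two models at a pair is the larger of the difference of their mean rewards and the total variation distance of their transitions. Let $N_t(s,a)$ be the number of visits in the first $t$ steps. Define the nonincreasing function $\beta$ by $\beta(0)=1$ and
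\[
\beta(N)=\min\Big\{1,\sqrt{\big(S+\ln(8SAN^2/\delta)\big)/N}\Big\}.
\]
Let $\cU_t$ be the set of all models within $\beta(N_t(s,a))$ of the empirical model at every pair, and let $\wb\beta_t=\max_{s,a}\beta(N_t(s,a))$. Let $\cC_t$ be the set of admissible models in $\cM\cap\cU_t$. By Hoeffding's inequality and a union bound over pairs, counts and subsets of states, $M\in\cU_t$ for all $t$ with probability at least $1-\delta/4$.

As in \citet{jaksch}, $\cU_t$ defines a communicating extended MDP with finitely many extreme actions. Let $(\wt g_t,\wt h_t)$ solve its optimality equation, with greedy policy $\wt\pi_t$. If $M\in\cU_t$, then for all $s$ and $a=\wt\pi_t(s)$,
\begin{equation}\label{eq:opt}
\wt g_t\ge g^\star,\qquad\spn(\wt h_t)\le D,\qquad r(s,a)+p(\cdot|s,a)^\tr\wt h_t-\wt h_t(s)\ge\wt g_t-H\beta(N_t(s,a)).
\end{equation}
To see this, note that $\wt g_t+\wt h_t(s)\ge r(s,a)+p(\cdot|s,a)^\tr\wt h_t$ at all pairs. This gives the first claim. As $\wt g_t\le1$, following the baseline from one state to another gives the second. The third uses $2(1+D)\le H$.

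\paragraph{The algorithm.} \sweep\ has four phases.
\begin{enumerate}
\item \textbf{Certify.} Play $\pi_b$ for $t\le t_0$, and then $\pi[\epsilon_tu]$ with $\epsilon_t=\min\{\alpha g_b,t^{-1/2}\}/(12\tau)$. Run the following test after each step $t=n^2\ge t_0$ with $n\ge6\tau$ (\emph{stage} $n$). A grid point $j/n\in[0,1]$ is \emph{certified} if some distribution $\xi_j$ on pairs satisfies
\begin{equation}\label{eq:cert}
\langle\xi_j,F^{M'}_{j/n}\rangle\ge16\tau^2/n
\end{equation}
for all $M'\in\cC_t$. Let $\wh\gamma$ be the smallest grid point such that all grid points in $[\wh\gamma,1]$ are certified. If it exists and $\wh G:=G(\wh\gamma)\le Hn^2\ln n$, fix this $n$, set $t_1=n^2$ and go to phase 2.

\item \textbf{Sweep.} Interpolate the $\xi_j$ linearly to a function $\xi$ on $[\wh\gamma,1]$, and let $\zeta(\gamma)=(1-\frac1n)\xi(\gamma)+\frac1nu$. For integers $i$, define
\[
\gamma_i=\min\Big\{1,\ \wh\gamma+\frac{(i-\wh G)_+}{5n^2}\Big\},\qquad w_i=\prod_{l>i}\gamma_l,\qquad x_i=\frac{w_i}{6n}\,\zeta(\gamma_i).
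\]
Play $\pi_b$ for $n^2$ steps, and then $\pi[x_1],\pi[x_2],\dots$ until time $t_2=7n^2+\wh G$. By that time the sequence has become constant and equal to $\pi^+=\pi[\zeta(1)/(6n)]$.

\item \textbf{Save.} Play $\pi^+$ until the first time $t\ge t_2+4Hn^2$ with $\wt g_t-2H\wb\beta_t-H/\sqrt t\ge g_b$. Call this time $t_3$.

\item \textbf{Optimize.} Proceed in episodes. An episode that starts after step $t$ consists of $\tau\lceil\log_2t\rceil$ steps of $\pi_b$, followed by $\lceil\sqrt t\rceil$ steps of $\wt\pi_t$.
\end{enumerate}

\subsection{Algorithmic Conservative Condition}

The tests in phases 1 and 3 can be checked from data. We show in two steps that they imply the conservative conditions.

\paragraph{Step 1: The sweep pays for itself.}
The next lemma is the core of the upper bound. When $\wh\gamma=0$ it shows that the sweep loses nothing at any step.

\begin{lemma}\label{lem:sweep}
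Suppose that $n\ge6\tau$ and that \eqref{eq:cert} holds for the true model at all grid points of $[\wh\gamma,1]$. From any initial distribution, play $\pi_b$ for $n^2$ steps and then $\pi[x_1],\pi[x_2],\dots$ forever. For $i\ge1$, the expected reward at step $n^2+i$ exceeds that of the baseline started from the same distribution by at least
\[
\frac{w_i}{2n^2}-\ell_i,\qquad\text{where}\quad0\le\ell_i\le w_0\le\frac{\alpha g_b}4\quad\text{and}\quad\sum_i\ell_i\le\tau .
\]
\end{lemma}

\begin{proof}
Let $\epsilon=1/(6n)$ and $f_l(s,a)=\nu(s)k_l(s,a)$. By Lipschitz continuity, $\langle\xi(\gamma),F_\gamma\rangle\ge12\tau^2/n$ on $[\wh\gamma,1]$. Therefore
\begin{equation}\label{eq:margin}
\langle\zeta(\gamma),F_\gamma\rangle\ge\frac56\cdot\frac{12\tau^2}n-\frac{3\tau}n\ge\frac{7\tau^2}n .
\end{equation}
Let $d_i$ be the state law at step $n^2+i$. By \eqref{eq:conv}, the excess at that step equals
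\[
\sum_{l=0}^{i-1}\sum_{s,a}d_{i-l}(s)\,x_{i-l}(s,a)\,k_l(s,a).
\]
We modify this sum three times, using that $\|x_i\|_1=\epsilon w_i$ is nondecreasing in $i$.

First, replace $d_{i-l}$ by $\nu$. Lem.~\ref{lem:pert}.1 in App.~\ref{app:tools} gives $\|d_{i-l}-\nu\|_\infty\le2^{-6n}+2\tau\epsilon\le2\tau/(3n)$. By \eqref{eq:theta}, the sum changes by at most $2\epsilon w_i\tau^2/n$.

Second, extend the sum to all $l\ge0$. It changes by at most $\ell_i:=\epsilon w_0\sum_{l\ge i}\theta_l$. The claims on $\ell_i$ follow from \eqref{eq:theta}, $\epsilon\le1/(36\tau)$ and $w_0\le\wh\gamma^{\wh G}\le\alpha g_b/4$. The sum is now
\[
\epsilon w_i\sum_{l\ge0}\gamma_i\gamma_{i-1}\cdots\gamma_{i-l+1}\,\langle\zeta(\gamma_{i-l}),f_l\rangle .
\]

Third, replace every discount factor in this expression by $\gamma_i$. Consecutive factors differ by at most $1/(5n^2)$, and $\zeta$ is $2n$-Lipschitz in $\ell_1$. So the sum changes by at most
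\[
\epsilon w_i\sum_l\theta_l\,\frac{l^2/2+2nl}{5n^2}\le\epsilon w_i\,\frac{6\tau^3+8n\tau^2}{5n^2}\le\frac{2\epsilon w_i\tau^2}n .
\]
What remains is $\epsilon w_i\langle\zeta(\gamma_i),F_{\gamma_i}\rangle$. By \eqref{eq:margin}, the excess is at least $3\epsilon w_i\tau^2/n-\ell_i\ge w_i/(2n^2)-\ell_i$.
\end{proof}

\paragraph{Step 2: The savings cover optimistic play.}
We use a standard consequence of optional stopping. If a stationary policy $\pi$ satisfies $r^\pi+P^\pi h-h\ge g$ in every state, then for any initial state and bounded stopping time $m$,
\begin{equation}\label{eq:seg}
\textstyle\E^\pi\big[\sum_{t\le m}(r_t-g)\big]\ge-\spn(h).
\end{equation}

\begin{lemma}\label{lem:safe}
For every $\alpha\in[0,1)$, \sweep\ is $(\alpha,\delta)$-conservative. It also satisfies \eqref{eq:E} with $\alpha+2\delta/g_b$ in place of $\alpha$.
\end{lemma}

\begin{proof}
Call a policy $\fB$ \emph{valid} if it goes through the four phases with stopping times $t_1\ge t_0$ and $t_3\ge t':=t_2+4Hn^2$, possibly infinite, and has two properties. First, its sweep satisfies the hypothesis of Lem.~\ref{lem:sweep}. Second, an episode starting after step $t$ uses a policy $\wt\pi$ with $r^{\wt\pi}+P^{\wt\pi}h-h\ge g_b+H/\sqrt t$ for some $h$ of span at most $D$. We also allow $\fB$ to switch to $\pi_b$ forever, at $t_1$ or at the start of an episode.

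We claim that a valid policy has $J_T(\fB)\ge(1-\alpha)J_T(\pi_b)$ for every $T$. Let $\fB_0$ follow $\fB$ until $t_1$ and $\pi_b$ afterwards. By \eqref{eq:conv}, $\fB_0$ loses nothing against $\pi_b$ up to $t_0$, and at most $3\tau\max_t\epsilon_t\le\alpha g_b/4$ at each later step.

Now condition on the history at a time $t_1<T$ at which the sweep starts. By Lem.~\ref{lem:sweep}, $\fB$ loses at most $\alpha g_b/4$ per step against $\fB_0$ up to $\min\{T,t'\}$. If $T>t'$, it has in addition gained $4Hn^2/(2n^2)=2H$. On $(t',T]$, measure expected rewards relative to $g_b$ per step. Then $\fB_0$ earns at most $2\tau$. For $\fB$ we apply \eqref{eq:seg} to each segment.
\begin{itemize}
\item The policy $\pi^+$ has gain at least $g_b$ (let $i\to\infty$ in Lem.~\ref{lem:sweep}) and bias span at most $3\tau$ (Lem.~\ref{lem:conc}). So the rest of phase 3 earns at least $-3\tau$.
\item Each episode completed by time $T$ earns at least $-2\tau-D+H\ge0$.
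\item There is at most one incomplete episode or final baseline segment, and it earns at least $-2\tau-D\ge-H$.
\end{itemize}
The type of each of the last two kinds of segment is known at its start, so these bounds can be summed. Since $5\tau+H\le2H$, the savings cover them. The total loss against $\pi_b$ is thus at most $(\alpha g_b/2)(T-t_0)_+\le\alpha J_T(\pi_b)$, which proves the claim.

Suppose that $M$ has belonged to all the sets $\cU_t$ so far. Then the certificates hold for $M$. Also \eqref{eq:opt} gives $g^\star\ge\wt g_{t_3}-H\wb\beta_{t_3}$, so for $t\ge t_3$,
\[
\wt g_t-H\wb\beta_t\ge g^\star-H\wb\beta_{t_3}\ge\wt g_{t_3}-2H\wb\beta_{t_3}\ge g_b+H/\sqrt t .
\]
Hence, when $M\in\cU_t$ for all $t$, the frozen sequence is a valid policy with deterministic switching times. This proves \eqref{eq:C}.

For \eqref{eq:E}, let $\fB$ imitate \sweep, except that at $t_1$ or at the start of an episode it switches to $\pi_b$ forever if some $\cU_t$ has missed $M$. Then $\fB$ is valid. It coincides with \sweep\ up to $t_0$, and at all times with probability at least $1-\delta$. Their values at horizon $T$ therefore differ by at most $\delta(T-t_0)_+\le(2\delta/g_b)J_T(\pi_b)$.
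\end{proof}

\subsection{Regret Guarantees}

Let $L_T=\ln(2SAT/\delta)$. Throughout, $c$ denotes a numerical constant. Asymptotic notation refers to $\alpha\to0$ with the problem and $\delta$ fixed.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $M\in\cM$ be admissible with $\Delta>0$. There is a deterministic time $t(\alpha)$ such that, with probability at least $1-\delta$, \sweep\ satisfies
\[
\max\{R_T,\wb R_T\}\le\Delta\min\{T,t(\alpha)\}+c\,DSA\sqrt T\,L_T\qquad\text{for all }T,
\]
and $t(\alpha)$ is bounded as follows.
\begin{enumerate}
\item If $\Gamma(M)=\emptyset$, then $t(\alpha)$ is bounded on $[0,1)$, including at $\alpha=0$.
\item If $\gamma^\star<1$, then $t(\alpha)\le\ln(1/\alpha)/\ln(1/\gamma^\star)+o(\ln(1/\alpha))$. The first term is $0$ if $\gamma^\star=0$.
\item In all cases, $t(\alpha)=O(1/\alpha)$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:regret}. The coefficient of $\sqrt T$ does not depend on $\alpha$, so $\Delta t(\alpha)$ is the price of the constraint. In cases (a) and (b), parts 2 and 3 match the corresponding parts of Thm.~\ref{thm:lower}. In particular, if $0<\gamma^\star<1$ and $t_\alpha\le T\le t_\alpha^{2-\eta}$ for a fixed $\eta>0$, the best attainable pseudo-regret is
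\[
(1+o(1))\,\frac{\Delta\ln(1/\alpha)}{\ln(1/\gamma^\star)} .
\]
In case (a) the lower bound applies even to a learner who knows $M$, so learning is free to first order.

In the tabular class, the regime can be read off the support of the baseline.

\begin{corollary}\label{cor}
Let $\cM$ be the tabular class and fix $\pi_b$. For Lebesgue-almost every $M$ with $\Delta>0$:
\begin{enumerate}
\item If $|\Xb|=S$, that is, if $\pi_b$ is deterministic, the price is $\Theta(1/\alpha)$.
\item If $|\Xb|=S+1$, the price is either bounded or $\Theta(\ln(1/\alpha))$.
\item If $|\Xb|\ge S+2$, then \sweep\ has $\wt O(\sqrt T)$ regret with $\alpha=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Almost every $M$ is in case (b) and satisfies Asm.~\ref{asm} for some constants. The advantage has mean zero under $\pi_b$, and the model $M'$ in the proof of Thm.~\ref{thm:lower} has negative advantage off $\Xb$. So $\gamma\in\Gamma(M)$ if and only if $\Adv_\gamma=0$ on $\Xb$. If $|\Xb|=S$, this holds for all $\gamma$.

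In general, fix $p$. By \eqref{eq:adv}, $\gamma\in\Gamma(M)$ implies that $r(s,a)=g+v(s)-\gamma p(\cdot|s,a)^\tr v$ on $\Xb$, for some scalar $g$ and some $v$ with $v(s_1)=0$. For fixed $\gamma$, these reward vectors form a subspace of dimension at most $S$. Thus $0,1\notin\Gamma(M)$ almost everywhere if $|\Xb|\ge S+1$. The union over $\gamma$ is a polynomial image of $[0,1]\times\mathbb R^S$, so it is a null set if $|\Xb|\ge S+2$. We conclude by Fubini's theorem and Thms.~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

The corollary concerns the baseline as given. Adding noise to a deterministic baseline would change the benchmark.

When the baseline has full support, the logarithmic price also holds in a finite-time form that is uniform over the admissible models.

\begin{theorem}\label{thm:uniform}
Suppose that $\pi_b(a|s)\ge\sigma>0$ for all pairs, and let $\alpha>0$. In every admissible $M\in\cM$, with probability at least $1-\delta$, \sweep\ satisfies
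\[
\max\{R_T,\wb R_T\}\le50\spn(h_b)\ln\frac4{\alpha g_b}+K\sqrt T\qquad\text{for all }T.
\]
Here $K$ is a fixed polynomial in $S$, $A$, $\tau$, $1/\nu_0$, $1/\sigma$ and $\ln(2T/(\delta g_b))$. It does not depend on $\alpha$ or $\Delta$.
\end{theorem}

For such baselines, a slack as small as $e^{-\sqrt T}$ is compatible with $\wt O(\sqrt T)$ regret. A price of order $1/\alpha$ would require a slack of about $1/\sqrt T$. By Lem.~\ref{lem:safe}, choosing $\delta=\alpha g_b/2$ also gives \eqref{eq:E} at level $2\alpha$, and the bound is then polylogarithmic in $1/\alpha$.

\section{Example}\label{sec:example}

Consider two states, \emph{low} and \emph{high}. In the low state, \emph{selling} pays $0.3$ and leads to the high state with probability $1/4$, while \emph{investing} pays $0.1$ and leads there with probability $3/4$. In the high state, two actions pay $1$ and $1/2$, and the next state is uniform. The baseline tosses a fair coin in the low state and takes the better action in the high state. Then $g_b=0.6$, and always investing gives $g^\star=0.64$.

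For investing, $k_0=-0.1$, $k_1=0.2$ and $k_j=0$ for $j\ge2$. Its advantage is $(2\gamma-1)/10$, so $\Gamma(M)=\{1/2\}$ both in the tabular class and when $M$ is known. To see the mechanism, consider a policy that deviates only in the low state. Let $y_t$ be half the difference between the probabilities that it invests and that it sells at step $t$. By \eqref{eq:conv}, its excess reward is $(2y_{t-1}-y_t)/5$. So $y_t$ can double for free at every step, but it cannot leave zero for free. With $\alpha=0$ the regret is linear, and with $\alpha>0$ the price is $(1+o(1))\log_2(1/\alpha)/25$.

The inequalities $\Adv_0<0<\Adv_1$ for investing survive small changes of the model. The logarithmic regime in Cor.~\ref{cor} therefore occurs on an open set.

\section{Conclusion}

The discount factors at which a baseline might be optimal determine how much slack a conservative learner needs, although the objective is undiscounted. Among tabular problems with an irreducible aperiodic baseline, the rate $1/\alpha$ is generically confined to deterministic baselines.

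Some questions remain. Our lower bounds cover cases (a) and (b), not every convex class. We have only upper bounds on the price in two boundary situations: $\Gamma(M)=\{0\}$, and $1\in\Gamma(M)\ne[0,1]$. Both are null sets in the tabular class. The coefficient of $\sqrt T$ is larger than the unconstrained minimax one \citep[see][]{zamir}, and we make no claim about the running time of the test \eqref{eq:cert}. Finally, we do not know the exact constant under \eqref{eq:E} when the model is unknown.

\begin{thebibliography}{99}
\bibitem[B\"orgers et~al.(2004)]{borgers} T.~B\"orgers, A.~Morales, and R.~Sarin. Expedient and monotone learning rules. \emph{Econometrica}, 2004.
\bibitem[Cantor and Lippman(1983)]{cantor} D.~Cantor and S.~Lippman. Investment selection with imperfect capital markets. \emph{Econometrica}, 1983.
\bibitem[Even-Dar et~al.(2008)]{evendar} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 2008.
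\bibitem[Garcelon et~al.(2020)]{garcelon} E.~Garcelon, M.~Ghavamzadeh, A.~Lazaric, and M.~Pirotta. Conservative exploration in reinforcement learning. \emph{AISTATS}, 2020. arXiv:2002.03218.
\bibitem[Jagerman et~al.(2020)]{jagerman} R.~Jagerman, I.~Markov, and M.~de~Rijke. Safe exploration for optimizing contextual bandits. arXiv:2002.00467, 2020.
\bibitem[Jaksch et~al.(2010)]{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 2010.
\bibitem[Kakade and Langford(2002)]{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Kazerouni et~al.(2017)]{kazerouni} A.~Kazerouni, M.~Ghavamzadeh, Y.~Abbasi-Yadkori, and B.~Van~Roy. Conservative contextual linear bandits. \emph{NeurIPS}, 2017.
\bibitem[Li et~al.(2023)]{li} D.~Li, R.~Huang, C.~Shen, and J.~Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. arXiv:2306.06265, 2023.
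\bibitem[M\"uller et~al.(2025)]{muller} A.~M\"uller, J.~Schneider, S.~Skoulakis, L.~Viano, and V.~Cevher. Best of both worlds: Regret minimization versus minimax play. \emph{ICML}, 2025. arXiv:2502.11673.
\bibitem[Sonin(1995)]{sonin} I.~Sonin. Growth rate, internal rates of return and turnpikes in an investment model. \emph{Economic Theory}, 5:383--400, 1995.
\bibitem[Wu et~al.(2016)]{wu} Y.~Wu, R.~Shariff, T.~Lattimore, and C.~Szepesv\'ari. Conservative bandits. \emph{ICML}, 2016.
\bibitem[Yang et~al.(2022)]{yang} Y.~Yang, T.~Wu, H.~Zhong, E.~Garcelon, M.~Pirotta, A.~Lazaric, L.~Wang, and S.~Du. A reduction-based framework for conservative bandits and reinforcement learning. \emph{ICLR}, 2022. arXiv:2106.11692.
\bibitem[Zamir et~al.(2026)]{zamir} G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
\end{thebibliography}

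\appendix

\section{Policy Evaluation Near the Baseline}\label{app:tools}

\begin{lemma}\label{lem:pert}
\begin{enumerate}
\item If a chain uses kernels whose rows are within total variation $\rho$ of those of $P$, its law after $i$ transitions is within $2^{-\lfloor i/\tau\rfloor}+2\tau\rho$ of $\nu$.
\item If two admissible models are within distance $\rho$ at every pair, then $\|F^M_\gamma-F^{M'}_\gamma\|_\infty\le24\tau^2\rho$ for all $\gamma\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Point 1.} With laws $d_l$ and kernels $P_l$, write $d_{i+1}-\nu=(d_1-\nu)P^i+\sum_{l\le i}d_l(P_l-P)P^{i-l}$. Then use the contraction of $P^\tau$ and $\sum_j2^{-\lfloor j/\tau\rfloor}=2\tau$.

\textbf{Point 2.} Primes refer to $M'$. We have $v_\gamma=r_b-g_b+\gamma Pv_\gamma$ and $\spn(v_\gamma)\le2\tau$. So $y=v_\gamma-v'_\gamma$ satisfies $y=f+\gamma P'y$, where $f=r_b-r'_b+\gamma(P-P')v_\gamma$ has $\|f\|_\infty\le3\tau\rho$. Iterating gives $\spn(y)\le2\tau\spn(f)\le12\tau^2\rho$. Since
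\[
\Adv_\gamma(s,a)=r(s,a)-r_b(s)+\gamma\big(p(\cdot|s,a)-P(s,\cdot)\big)^\tr v_\gamma ,
\]
the two advantages differ by at most $2\rho+4\tau\rho+12\tau^2\rho\le18\tau^2\rho$. Point 1 gives $\|\nu-\nu'\|_\infty\le2\tau\rho$, which adds at most $6\tau^2\rho$.
\end{proof}

Let $Z_k\in[0,b]$ be adapted, with conditional means $z_k$. Then $\exp\big(\sum_{k\le m}(z_k/2-Z_k)/b\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta'$,
\begin{equation}\label{eq:ville}
\textstyle\sum_{k\le m}z_k\le2\sum_{k\le m}Z_k+2b\ln(1/\delta')\qquad\text{for all }m.
\end{equation}

\begin{lemma}\label{lem:conc}
Play a fixed sequence $\pi[x_1],\pi[x_2],\dots$ with $\|x_i\|_1\le1/(12\tau)$ from any state. The expected total reward over any time window has span at most $3\tau$ as a function of the state at its start. Moreover, with probability at least $1-\delta/8$, for all $t$:
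\begin{enumerate}
\item the total reward of the first $t$ steps is at least its mean minus $c\tau\sqrt{tL_t}$;
\item every pair $(s,a)$ has been visited at least $\frac{\nu_0}6\lfloor\frac t{2\tau}\rfloor\min_{i\le t}\pi[x_i](a|s)-\ln(16SA/\delta)$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
Every row of a product of $\tau$ consecutive kernels is at least $(1-\frac1{12\tau})^\tau\nu/2\ge\nu/3$. Such a product contracts spans by $2/3$, which gives the span bound. The Doob martingale of the total reward therefore has increments bounded by $4\tau$. Point 1 follows from Azuma's inequality and a union bound over $t$.

For point 2, split time into blocks of length $2\tau$. Given the past, the last step $i$ of a block uses $(s,a)$ with probability at least $(\nu_0/3)\pi[x_i](a|s)$. Apply \eqref{eq:ville} to the indicators of these events, with $\delta'=\delta/(16SA)$.
\end{proof}

\section{Regret Bound for \sweep}\label{app:regret}

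We apply Lem.~\ref{lem:conc} four times. From times $0$ and $t_0$, we apply it to the process that stays in phase 1 forever. From times $t_1$ and $t_2$, conditionally on the past, we apply it to the process that never leaves phase 3. These processes can be coupled with \sweep\ until $t_1$ and $t_3$ respectively.

We work on the event that these four conclusions hold, that $M\in\cU_t$ for all $t$, and that the two concentration bounds in the next proof hold. The last two are allotted failure probability $\delta/4$ in total, so the event has probability at least $1-\delta$.

\begin{lemma}\label{lem:decomp}
For all $T$, $\max\{R_T,\wb R_T\}\le\Delta\min\{T,t_3\}+c\,DSA\sqrt T\,L_T$.
\end{lemma}

\begin{proof}
\textbf{Phases 1--3.} By \eqref{eq:conv}, the deviations of phase 1 cost at most $\sum_{t\le T}3\tau\epsilon_t\le\sqrt T/2$ in expected reward. By Lem.~\ref{lem:sweep}, phases 2 and 3 cost at most $\tau$, from any starting state. From any state, the baseline earns at least $g_b$ per step minus $2\tau$ in total. So the pseudo-regret of these phases is at most $\Delta\min\{T,t_3\}+\sqrt T/2+3\tau$. Lem.~\ref{lem:conc}.1, used from times $0$ and $t_1$, gives the same bound for the regret with an additional $c\tau\sqrt{TL_T}$.

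\textbf{Phase 4.} Each episode increases $\sqrt t$ by at least $1/3$, so at most $3\sqrt T$ episodes start before $T$. Their baseline steps cost at most $3\sqrt T\tau\lceil\log_2T\rceil$.

Consider such an episode $k$, starting after step $t$. Let $Z_k\in[0,2\sqrt T]$ be the sum of $\beta(N_t(s_i,a_i))$ over all steps $i$ of its optimistic part. At the $m$-th visit to a pair in these parts, the count used is at least $m-2\sqrt T$. These parts have at most $3T$ steps in total. With $\iota=S+\ln(72SAT^2/\delta)$, the Cauchy--Schwarz inequality gives
\[
\textstyle\sum_kZ_k\le3SA\sqrt T+2\sqrt{3\iota SAT}.
\]
By \eqref{eq:opt}, the regret of the optimistic parts up to time $T$ is at most $\sum_k(D+HZ_k)$ plus a martingale with increments bounded by $H$. By Azuma's inequality, this martingale is at most $cH\sqrt{TL_T}$ for all $T$. This proves the bound on $R_T$.

For $\wb R_T$, let $\phi_k(s)\in[0,\lceil\sqrt t\rceil]$ be the expected sum of the same widths when $\wt\pi_t$ is run from $s$ for $\lceil\sqrt t\rceil$ steps. Let $\wb z_k$ be the mean of $\phi_k$ under the state law of the frozen sequence at the start of the optimistic part. By \eqref{eq:opt}, that part has pseudo-regret at most $D+H\wb z_k$.

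The conditional mean $z_k$ of $Z_k$ is the mean of $\phi_k$ under the actual conditional law of that state. Both laws result from $\tau\lceil\log_2t\rceil$ baseline transitions, so they are within total variation $1/t$. Hence $\wb z_k\le z_k+2$. Finally, \eqref{eq:ville} and a union bound over $T$ give $\sum_kz_k\le2\sum_kZ_k+c\sqrt TL_T$.
\end{proof}

It remains to bound $t_3$. For $\gamma\in[0,1)$, say that an integer $n_\gamma\ge\max\{6\tau,\sqrt{t_0}\}$ \emph{suffices} if, at every stage $m\ge n_\gamma$ reached in phase 1, all grid points in $[\lfloor m\gamma\rfloor/m,1]$ are certified. Suppose that $G(\gamma)<\infty$, and let $n'$ be the least integer with $Hn'^2\ln n'\ge G(\gamma)$. The rule that ends phase 1 gives, for its final stage $n$,
\begin{equation}\label{eq:launch}
n\le\max\{n_\gamma,n'\},\qquad\wh G\le\max\{G(\gamma),\,Hn_\gamma^2\ln n_\gamma\}.
\end{equation}
Moreover, $n'^2\le9+4G(\gamma)/H$, and $n'^2=o(G(\gamma))$ as $G(\gamma)\to\infty$.

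Let $\gamma_\Delta=\max\{0,1-\Delta/(2\spn(h_b))\}$, with $\gamma_\Delta=0$ if $\spn(h_b)=0$. For $\Delta>0$ and $\alpha>0$, Lem.~\ref{lem:gap} gives
\begin{equation}\label{eq:gdelta}
\max_{s,a}F^M_\gamma(s,a)\ge\frac{\nu_0\Delta}2\quad\text{for all }\gamma\in[\gamma_\Delta,1],\qquad G(\gamma_\Delta)\le1+\frac{2\spn(h_b)\Lambda}\Delta .
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Here $C$ denotes deterministic constants that do not depend on $\alpha$. The policy $\pi^+$ gives each action probability at least $1/(6n^2SA)$. By Lem.~\ref{lem:conc}.2, after $Cn^2$ steps of phase 3 we have $2H\wb\beta_t+H/\sqrt t\le\Delta$. Since $\wt g_t\ge g^\star$, the test of phase 3 then succeeds. Therefore
\begin{equation}\label{eq:t3}
t_3\le\wh G+Cn^2 .
\end{equation}

\textbf{Parts 1 and 2.} Let $\gamma<1$ be such that $[\gamma,1]$ does not meet $\Gamma(M)$. We show that some $n_\gamma$ independent of $\alpha$ suffices. The map $M'\mapsto F^{M'}_{\gamma'}$ is affine on the compact convex set $[M]$. By the minimax theorem,
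\[
\psi(\gamma'):=\max_\xi\min_{M'\in[M]}\langle\xi,F^{M'}_{\gamma'}\rangle=\min_{M'\in[M]}\max_{s,a}F^{M'}_{\gamma'}(s,a).
\]
This function is $4\tau^2$-Lipschitz and positive on $[\gamma,1]$, so it is at least some $\psi_0>0$ there.

In phase 1, the rule played is at least $\pi_b/2$. By Lem.~\ref{lem:conc}.2, the counts on $\Xb$ tend to infinity at a deterministic rate independent of $\alpha$. Since $\cM$ is compact, there is a deterministic sequence $\rho_m\to0$, independent of $\alpha$, such that each model of $\cC_{m^2}$ is within $\rho_m$ of some model of $[M]$ at all pairs. By Lem.~\ref{lem:pert}.2, at stage $m$ each relevant grid point has a distribution $\xi$ whose value on all of $\cC_{m^2}$ is at least $\psi_0-4\tau^2/m-24\tau^2\rho_m$. This exceeds $16\tau^2/m$ for all large $m$, as required.

If $\Gamma(M)=\emptyset$, take $\gamma=0$. Since $G(0)=1$, \eqref{eq:launch} and \eqref{eq:t3} bound $t_3$ uniformly over $\alpha\in[0,1)$.

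If $\gamma^\star<1$, each $\gamma\in(\gamma^\star,1)$ gives a deterministic bound
\[
t_3\le G(\gamma)+Cn'^2+C_\gamma\le(1+o(1))\frac{\ln(1/\alpha)}{\ln(1/\gamma)} .
\]
The event on which we work does not depend on $\gamma$. We may thus take for $t(\alpha)$ the infimum of these bounds, and let $\gamma$ decrease to $\gamma^\star$.

\textbf{Part 3.} Take $\gamma=\gamma_\Delta$. At the steps of phase 1 in $(t_0,t]$, every action has probability at least $\epsilon_t/(SA)$. By Lem.~\ref{lem:conc}.2, all counts exceed any prescribed constant once $t\ge C/\alpha$. By \eqref{eq:gdelta} and Lem.~\ref{lem:pert}.2, some $n_\gamma$ with $n_\gamma^2\le C/\alpha$ suffices. Also $n'^2\le C\Lambda$, so $n^2\le C/\alpha$. Since $\wh G$ is finite, $\wh\gamma\le1-1/n$, and so $\wh G\le1+n\Lambda\le C/\alpha$. Now \eqref{eq:t3} gives $t_3\le C/\alpha$.

In each part, Lem.~\ref{lem:decomp} completes the proof.
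\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:uniform}]
Fix $T$. Here $K$ denotes polynomials of the stated form, which may change from line to line. By Lem.~\ref{lem:decomp}, it is enough to bound $\Delta\min\{T,t_3\}$, and we may assume $\Delta\ge T^{-1/2}$. Take $\gamma=\gamma_\Delta$.

In phases 1 and 3, every action has probability at least $\sigma/2$. By Lem.~\ref{lem:conc}.2, for $t\le T$ we have $\wb\beta_t\le K/\sqrt t$ in phase 1 and $\wb\beta_t\le K/\sqrt{t-t_2}$ in phase 3. By \eqref{eq:gdelta} and Lem.~\ref{lem:pert}.2, at a stage $m\le\sqrt T$ each relevant grid point has a distribution $\xi$ of value at least $\nu_0\Delta/2-K/m$ on $\cC_{m^2}$. So some $n_\gamma\le K/\Delta$ suffices for all stages up to time $T$.

If $t_1>T$, it follows that $T\le\max\{n_\gamma,n'\}^2$. Otherwise \eqref{eq:launch} holds, and the test of phase 3 succeeds at every $t\le T$ in that phase with $t-t_2\ge K/\Delta^2$. Using $7+4H\le6H$, we obtain in both cases
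\[
\min\{T,t_3\}\le6H(n_\gamma^2+n'^2)+G(\gamma)+Hn_\gamma^2\ln n_\gamma+\frac K{\Delta^2}\le25\,G(\gamma)+\frac K{\Delta^2}.
\]
Multiplying by $\Delta$ and using \eqref{eq:gdelta} and $1/\Delta\le\sqrt T$ gives $\Delta\min\{T,t_3\}\le50\spn(h_b)\Lambda+K\sqrt T$.
\end{proof}

\end{document}
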